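\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sybils and the Money Supply in Scrip Systems: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a large scrip system with two groups of agents that differ only in
that the members of one group have sybils. A theorem of Kash, Friedman, and
Halpern says that the steady-state welfare of any asymptotic threshold
equilibrium can be matched without sybils, by changing the money supply and
having everyone use that group's threshold. We give a short, self-contained
proof. As in the original, best replies are computed from an agent's
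steady-state chances of earning and spending. One computation of expected
entropy change replaces the original counting analysis of the distribution of
money, and the rest follows from one linear recurrence. The proof also avoids
two steps of the original argument to which we give counterexamples.
\end{abstract}

\section{Introduction}

A peer-to-peer system works only if its users serve one another. Paying for
service in an artificial currency, or scrip, gives them a reason to do so. It
also gives them a reason to register extra identities, called
\emph{sybils}~\cite{sybil}, since a user with several identities is picked for
paid work more often. Kash, Friedman, and Halpern~\cite{kfh09} observed that
this can raise social welfare. Their main theorem (Theorem~2 of~\cite{kfh09})
says that, in a large system where one group has sybils and agents are
otherwise identical, a designer can do at least as well by adjusting the money
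supply instead.

Most of the work behind that theorem goes into showing that the distribution of
money concentrates (Lemmas~1--3 of~\cite{kfh09}). The argument writes down a
product formula for the stationary distribution, counts states using
multinomial estimates, solves a constrained optimization problem, rounds the
optimizer to a realizable distribution, and compares the weights of nearby and
distant states. The theory of best replies is imported from earlier
papers~\cite{fhk06,kfh07}. Finally, the money supply is chosen so that every
agent earns at the rate that the agents with sybils did. These results reappear
in the journal papers~\cite{kfh12,kfh15}; our comments on particular steps
refer to~\cite{kfh09}.

Our proof needs no formula for the stationary distribution, and no counting,
optimization, or rounding. In steady state, the expected change in entropy
during a round is zero. This forces the net flow of agents between adjacent
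amounts of money to be small, which determines the distribution of money for
any number of types. Best replies and welfare are then both read from a
second-order linear recurrence. We use no earlier result about scrip systems.

This route also repairs the argument in two places. The product formula is not
exact when some agents are more likely to be chosen than others
(Appendix~\ref{sec:entropy}). Moreover, giving everyone the earning rate of the
agents with sybils can \emph{lower} welfare (Section~\ref{sec:sybils}). We
therefore choose a different money supply. Lemma~\ref{lem:compare}, which
justifies that choice, is the one step that we add.

Several ingredients are borrowed. The idea of tuning the money supply to obtain
a prescribed earning rate is from~\cite{kfh09}. The use of entropy as a
Lyapunov function goes back to Boltzmann. The closest work we know is that of
Fricker, Gast, and Mohamed~\cite{fgm}, who use a Lyapunov function to prove
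concentration in bike-sharing systems, and of Cao, Motsch, and Garcia
Umbarita~\cite{cmg}, who compute the entropy dissipation for identical agents
exchanging money under a ceiling. Both work with a limiting differential
equation. We apply the same kind of computation directly to the finite chain,
in the manner of the standard drift method. Describing the best threshold by
the marginal value of a dollar is also standard~\cite{fhk06,kfh15,xsz};
Lemma~\ref{lem:reply} is a convenient form of that description. We do not know
of an earlier source for Lemma~\ref{lem:compare}.

\section{Model}\label{sec:model}

We use the model of~\cite{kfh09}. A system $(T,\vec f,n,m)$ has $n$ agents who
hold $mn$ dollars in total. A fraction $f_t>0$ of them have type
$t=(\alpha_t,\beta_t,\gamma_t,\delta_t,\rho_t,\chi_t)$, for each $t$ in the
finite set $T$. Here $0<\alpha_t<\gamma_t$, $0<\beta_t\le1$, $0<\delta_t<1$,
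and $\rho_t,\chi_t>0$. We normalize so that $\sum_tf_t\rho_t=1$, and consider
only those $n$ for which $mn$ and all $f_tn$ are integers.

In each round one agent requests service; a given agent of type $t$ is the
requester with probability $\rho_t/n$. Each other agent is independently able
to serve, with probability given by his $\beta$. If the requester has a dollar
and some able agent is willing, one such agent is picked with probability
proportional to his $\chi$. He receives the dollar and loses $\alpha$ units of
utility, and the requester gains $\gamma$. Utility is discounted by
$\zeta=\delta^{1/n}$ per round. An agent with \emph{threshold} $k$ is willing
exactly when he has fewer than $k$ dollars.

Fix a threshold $k_t$ for each type, and let the system be in steady state. For
a given agent, let $p_s$ be the probability that he is the requester and
somebody else is able and willing. Let $p_e$ be the probability that he earns a
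dollar in the round if he is willing to work. His \emph{decision problem} is
the one in which each round brings a chance to spend with probability $p_s$, or
a chance to earn, which he may decline, with probability $p_e$.

\begin{definition}\label{def:eq}
The profile $\vec k$ is an \emph{equilibrium} if each $k_t$ is an optimal
policy in the decision problem of type $t$. It is an \emph{asymptotic
equilibrium} for $(T,\vec f,n,m)$ if it is an equilibrium whenever the number
of agents is a multiple of $n$. Its \emph{social welfare} is the limit, as the
number of agents grows, of the expected total utility produced in a
steady-state round.
\end{definition}

Evaluating strategies through $p_s$ and $p_e$ is the convention of the proof
in~\cite{kfh09}. Appendix~\ref{sec:game}, which is not otherwise needed,
evaluates deviations in the $n$-player game itself. When $\alpha$ and $\gamma$
are common to all agents, social welfare is $\gamma-\alpha$ times the fraction
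of requests that are satisfied, again as in~\cite{kfh09}.

To describe the steady state, put
\[
\omega_t=\frac{\beta_t\chi_t}{\rho_t},\qquad
Z_k(r)=\sum_{j=0}^kr^j,\qquad
\mu_k(r)=\frac1{Z_k(r)}\sum_{j=0}^kjr^j .
\]
For $k\ge1$, the mean $\mu_k(r)$ increases strictly from $0$ to $k$ as $r$ goes
from $0$ to $\infty$, since its derivative in $\log r$ is a variance. So if
$0<m<\sum_tf_tk_t$, there is a unique $\lambda>0$ with
$\sum_tf_t\mu_{k_t}(\lambda\omega_t)=m$. Let $d_{t,j}$ be the fraction of all
agents who have type $t$ and hold $j$ dollars, and define
\[
d^*_{t,j}=\frac{f_t(\lambda\omega_t)^j}{Z_{k_t}(\lambda\omega_t)}
\qquad(0\le j\le k_t).
\]

\begin{theorem}\label{thm:money}
Fix $T$, $\vec f$, $\vec k$, and $m$ with $0<m<\sum_tf_tk_t$. For large $n$,
the allocation of money has a unique limit distribution. Under it, $d\to d^*$
in probability as $n\to\infty$. Moreover, $np_s\to\rho_t$ and
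$p_e/p_s\to\lambda\omega_t$ for each type $t$, and the fraction of requests
that are satisfied tends to
$\sum_tf_t\rho_t\bigl(1-1/Z_{k_t}(\lambda\omega_t)\bigr)$.
\end{theorem}

The proof is in Appendix~\ref{sec:entropy}.

\section{Sybils}\label{sec:sybils}

Sybils raise an agent's $\chi$ and change nothing else. By
Theorem~\ref{thm:money}, they raise his ratio $p_e/p_s$ above that of the other
agents. The effect of this ratio on his threshold is governed by the recurrence
\begin{equation}\label{eq:rec}
u_{i+1}-u_i=r(u_i-u_{i-1})+\theta u_i\qquad(i\ge0),
\end{equation}
where $r,\theta>0$. By induction, a solution with $0\le u_{-1}\le u_0$ and
$u_0>0$ increases strictly from $u_0$ on. Let $g_i(r,\theta)$ be the solution
with $g_{-1}=g_0=1$. Note that $g_1=1+\theta$.

\begin{lemma}\label{lem:reply}
Let $p_s,p_e>0$, $r=p_e/p_s$, and $\theta=(1-\zeta)/(\zeta p_s)$. Threshold $k$
is optimal if and only if
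$g_k(r,\theta)\le\gamma/\alpha\le g_{k+1}(r,\theta)$.
\end{lemma}

\begin{proof}
Let $V(j)$ be the value of using threshold $k$ starting with $j$ dollars. Put
$D_0=\gamma$ and $D_j=\zeta(V(j)-V(j-1))$ for $j\ge1$. Conditioning on one
round gives
\begin{equation}\label{eq:value}
(1-\zeta)V(j)=p_s(\gamma-D_j)+p_e\one_{j<k}(D_{j+1}-\alpha).
\end{equation}
Subtracting consecutive equations shows that the sequence
$\alpha,D_k,D_{k-1},\dots,D_0$ satisfies~\eqref{eq:rec}, and that
$D_j=D_{j-1}/(1+\theta)$ for $j>k$.

With discounting and bounded rewards, a stationary policy is optimal exactly
when no one-round deviation improves it~\cite{puterman}. Here this means that
$D_j\ge\alpha$ for $j\le k$ and $D_j\le\alpha$ for $j>k$. If $D_k\ge\alpha$,
the sequence above increases, so the condition reduces to
$\alpha\le D_k\le(1+\theta)\alpha$.

Now compare that sequence with $\alpha(g_{-1},\dots,g_k)$ and
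$\alpha(g_0,\dots,g_{k+1})$. All three begin with $\alpha$, and the difference
of two solutions with the same first term keeps the sign of its second term.
Hence $D_k-\alpha$ has the sign of $\gamma-\alpha g_k$, and
$D_k-(1+\theta)\alpha$ has the sign of $\gamma-\alpha g_{k+1}$.
\end{proof}

Fix $\theta$ and write $g_k(r)$. By~\eqref{eq:rec}, the series
$F=\sum_{k\ge0}g_kz^k$ satisfies $(1-rz)((1-z)F-1)=\theta zF$. Thus
$F=\sum_{p\ge0}(\theta z)^p(1-z)^{-p-1}(1-rz)^{-p}$, and taking coefficients
gives
\begin{equation}\label{eq:expand}
g_k(r)=1+\sum_{j=0}^kr^j\varphi(j,k-j),\qquad
\varphi(j,l)=\sum_{p\ge1}\theta^p\binom{j+p-1}{p-1}\binom lp .
\end{equation}
The function $\varphi$ is nonnegative and nondecreasing in both arguments. For
$k\ge2$ we have $\varphi(1,k-1)>0$, so $g_k(r)$ increases strictly and without
bound in $r$.

In the limit, an agent with threshold $k$ and ratio $r$ has no money a fraction
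$1/Z_k(r)$ of the time. The next lemma connects this quantity to his
incentives.

\begin{lemma}\label{lem:compare}
If $0<q<r$, $k\ge1$, and $Z_k(r)\le Z_K(q)$, then $g_k(r)<g_K(q)$.
\end{lemma}

\begin{proof}
The hypotheses force $K>k$. Since $Z_{j-1}(r)=(Z_j(r)-1)/r$ and $r>q$, downward
induction from $j=k$ gives $Z_j(r)\le Z_{j+K-k}(q)$ for $0\le j\le k$. Also,
$Z_j(q)\le Z_j(r)$ for all $j$.

Cut $[0,Z_k(r))$ into consecutive intervals of lengths $1,r,\dots,r^k$, and let
$j(w)\in\{0,\dots,k\}$ index the one containing $w$. Define $i(w)$ in the same
way from the lengths $1,q,\dots,q^K$. For $w<Z_k(r)$, the inequalities above
say that $j(w)\le i(w)$ and $k-j(w)\le K-i(w)$. So by~\eqref{eq:expand},
\[
g_k(r)-1=\int_0^{Z_k(r)}\!\varphi\bigl(j(w),k-j(w)\bigr)\,dw
<\int_0^{Z_K(q)}\!\varphi\bigl(i(w),K-i(w)\bigr)\,dw=g_K(q)-1 .
\]
The inequality is strict because on $[0,1)$ the integrands are
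$(1+\theta)^k-1$ and $(1+\theta)^K-1$.
\end{proof}

We can now prove Theorem~2 of~\cite{kfh09}. The idea is to issue nearly as much
money as the threshold $k_s$ can support.

\begin{theorem}\label{thm:main}
Let the types $t$ and $s$ differ only in that $\chi_t<\chi_s$, and let
$(k_t,k_s)$ be an asymptotic equilibrium for $(\{t,s\},\vec f,n,m)$ with social
welfare $x$. Then, for some $m'$ and $n'$, the threshold $k_s$ is an asymptotic
equilibrium for $(\{t\},\{1\},n',m')$ with social welfare at least $x$. If
$x>0$, the welfare can be made strictly greater than $x$.
\end{theorem}

\begin{proof}
If $m=0$ or $m\ge f_tk_t+f_sk_s$, there is no trade in the long run, so $x=0$.
Take $m'=0$; then nobody can pay and every threshold is optimal.

Otherwise Theorem~\ref{thm:money} applies, with $\rho_t=\rho_s=1$. Write
$K=k_t$, $k=k_s$, $q=\lambda\omega_t$, $r=\lambda\omega_s$, and
$G=\gamma/\alpha$. Then $q<r$ and
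\[
x=(\gamma-\alpha)\Bigl(1-\frac{f_t}{Z_K(q)}-\frac{f_s}{Z_k(r)}\Bigr).
\]
With $N$ agents, the parameter $\theta_N=(\delta^{-1/N}-1)/p_s$ of
Lemma~\ref{lem:reply} tends to $\theta=\log(1/\delta)$ for both types. It
exceeds $\theta$, because $p_s\le1/N$. Some type has a positive threshold, so
Lemma~\ref{lem:reply} gives $G\ge1+\theta_N>1+\theta$. Evaluating the $g_i$ at
$\theta$ and letting $N\to\infty$ in that lemma, we obtain
\begin{equation}\label{eq:hyp}
g_1<G,\qquad g_K(q)\le G,\qquad g_k(r)\le G\le g_{k+1}(r).
\end{equation}
In particular, $k\ge1$. We claim that all $R$ in some open interval satisfy
\begin{equation}\label{eq:goal}
g_k(R)<G<g_{k+1}(R)\qquad\text{and}\qquad
\frac1{Z_k(R)}<\frac{f_t}{Z_K(q)}+\frac{f_s}{Z_k(r)} .
\end{equation}
If $k=1$, every large $R$ does. If $k\ge2$, choose $R_0\ge r$ with
$g_k(R_0)=G$. Since $R_0>q$ and $g_k(R_0)\ge g_K(q)$,
Lemma~\ref{lem:compare} gives $Z_k(R_0)>Z_K(q)$. We also have
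$Z_k(R_0)\ge Z_k(r)$ and $g_{k+1}(R_0)>G$. So every $R$ slightly below $R_0$
satisfies~\eqref{eq:goal}.

Choose $R$ in this interval so that $m'=\mu_k(R)$ is rational. Apply
Theorem~\ref{thm:money} to the system with the single type $t$, threshold $k$,
and money supply $m'$. There $p_e/p_s\to R$ and $\theta_N\to\theta$, and the
social welfare is $(\gamma-\alpha)(1-1/Z_k(R))>x$. The inequalities
in~\eqref{eq:goal} are strict, so by Lemma~\ref{lem:reply} threshold $k$ is
optimal for all large $N$. Let $n'$ be a large multiple of the denominator
of~$m'$.
\end{proof}

The proof in~\cite{kfh09} takes $R=r$, on the grounds that an agent with sybils
can imitate one without them. Imitation compares agents who start with the same
amount of money, but in steady state the agents with sybils may hold less. For
example, let $\delta=1/e$, $\gamma/\alpha=7$, $\chi_s=2\chi_t$, $f_t=f_s=1/2$,
$m=39/35$, and $(k_t,k_s)=(2,1)$. Since $\mu_2(2)=10/7$ and $\mu_1(4)=4/5$, we
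have $q=2$ and $r=4$. Here $\theta=1$, and
\[
g_2(2)=6<7<20=g_3(2),\qquad g_1=2<7<8=g_2(4),
\]
so this is an asymptotic equilibrium for large $n$. The fraction of requests
satisfied is $\frac12(\frac67+\frac45)=\frac{29}{35}$. Taking $R=r$ gives only
$\frac{28}{35}$, while $R=5$ satisfies~\eqref{eq:goal} and gives $\frac56$.

\section{Conclusion}

When agents are identical except that one group has sybils, the welfare of an
asymptotic threshold equilibrium can be matched by monetary policy alone. The
proof needs only the expected effect of a single round on entropy and a
recurrence for the marginal value of a dollar. It also names a suitable money
supply when there is trade: just below $\mu_{k_s}(R_0)$, where
$g_{k_s}(R_0)=\gamma/\alpha$, or just below one dollar per agent if $k_s=1$. It
would be interesting to know whether the same choice works when agents have
many different numbers of sybils.

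\appendix

\section{Using Entropy in a Single Round}\label{sec:entropy}

\begin{proof}[Proof of Theorem~\ref{thm:money}]
Since $m<\sum_tf_tk_t$, somebody is always below his threshold. An agent above
his threshold therefore eventually spends down to it, and never exceeds it
again. So we may restrict to allocations in which nobody is above his
threshold. Any such allocation leads to any other, by payments from agents who
have too much to agents who have too little. For large $n$, an agent with money
can pass a dollar around a cycle through either one or two other willing
agents. Thus the chain is irreducible and aperiodic, and has a unique limit
distribution.

\smallskip\noindent\emph{Flows.}
The vector $d$ lies in the compact polytope $P$ given by $d\ge0$,
$\sum_{j\le k_t}d_{t,j}=f_t$, and $\sum_{t,j}jd_{t,j}=m$. The functions
\[
A(d)=\sum_t\sum_{j<k_t}\rho_td_{t,j+1},\qquad
B(d)=\sum_t\sum_{j<k_t}\beta_t\chi_td_{t,j}
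\]
are positive on $P$, because $0<m<\sum_tf_tk_t$. Hence $A$, $B$, and $a=A/B$
lie between positive constants.

Given the allocation, consider the total $\chi$-weight of the able and willing
agents, leaving out any two specified agents. It is a sum of at most $n$
independent bounded variables, with mean $nB+O(1)$. By Hoeffding's
inequality~\cite{hoeffding}, it is within $n^{2/3}$ of its mean except with
probability $2\exp(-2n^{1/3}/\max_t\chi_t^2)=o(1/n)$. So, uniformly over
allocations, an agent of type $t$
\begin{equation}\label{eq:round}
\begin{array}{l}
\text{pays with probability $(\rho_t+o(1))/n$ if he has money, and}\\[2pt]
\text{earns with probability $(a\beta_t\chi_t+o(1))/n$ if he is willing.}
\end{array}
\end{equation}
For $j<k_t$, the expected net number of agents of type $t$ who move from $j$ to
$j+1$ dollars in a round is therefore $J_{t,j}+o(1)$, where
\[
J_{t,j}(d)=\rho_t\,(a\omega_td_{t,j}-d_{t,j+1}).
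\]
These flows sum to $aB-A=0$. If they all vanish at a point of $P$, then
$d_{t,j}$ is proportional to $(a\omega_t)^j$ within each type, and the money
constraint forces $a=\lambda$ and $d=d^*$. Conversely, $a(d^*)=\lambda$ and
$J(d^*)=0$.

\smallskip\noindent\emph{Entropy.}
Fix $0<\eta\le1/2$ and consider the smoothed relative entropy
\[
H(d)=\sum_t\sum_{j\le k_t}(d_{t,j}+\eta)\log\frac{d_{t,j}+\eta}{\omega_t^j}.
\]
Put $u_{t,j}=a\omega_t(d_{t,j}+\eta)$ and $v_{t,j}=d_{t,j+1}+\eta$. Then
$\partial_{t,j+1}H-\partial_{t,j}H=\log a-\log(u_{t,j}/v_{t,j})$. A round
changes $d$ by $O(1/n)$, and $H$ has bounded second derivatives on $P$. Since
the flows sum to zero, the terms in $\log a$ cancel, and Taylor's theorem gives
\begin{equation}\label{eq:drift}
n\,\E[\Delta H\mid\text{allocation}]
=-\sum_t\sum_{j<k_t}J_{t,j}\log\frac{u_{t,j}}{v_{t,j}}+o(1).
\end{equation}
In each term, $J=\rho_t(u-v)+O(\eta)$, $|\log(u/v)|=O(\log(1/\eta))$, and
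$(u-v)\log(u/v)\ge(u-v)^2/\max(u,v)$, where $u$ and $v$ are bounded. So the sum
in~\eqref{eq:drift} is at least $c\|J\|^2-C\eta\log(1/\eta)$, for constants
$c,C>0$ that do not depend on $n$ or $\eta$. In steady state $\E\,\Delta H=0$,
and hence
\[
\limsup_{n\to\infty}\ \E\|J(d)\|^2\le(C/c)\,\eta\log(1/\eta).
\]
As $\eta$ is arbitrary, $\E\|J(d)\|^2\to0$. For any $\epsilon>0$, the
continuous function $\|J\|^2$ is bounded away from zero on the compact set
$\{d\in P:\|d-d^*\|\ge\epsilon\}$. Markov's inequality now gives $d\to d^*$ in
probability.

Finally, average~\eqref{eq:round} over the steady state. This gives
$np_s\to\rho_t$ and $np_e\to\lambda\beta_t\chi_t$, and shows that the
probability of a payment in a round tends to
$A(d^*)=\sum_tf_t\rho_t(1-1/Z_{k_t}(\lambda\omega_t))$.
\end{proof}

Theorem~\ref{thm:money} contains the concentration result (Lemma~3)
of~\cite{kfh09}, since the chain converges to its limit distribution. That
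paper defines $d^*$ as the minimizer over $P$ of the relative entropy
$\mathrm{KL}(d\,\|\,\nu)$, where $\nu_{t,j}\propto\omega_t^j$. The definitions
agree: $\log(d^*_{t,j}/\nu_{t,j})$ has the form $c_t+j\log\lambda$, so
$\mathrm{KL}(d\,\|\,\nu)-\mathrm{KL}(d\,\|\,d^*)$ is constant on~$P$.

Lemma~1 of~\cite{kfh09} asserts that an allocation $(y_i)$ has stationary
probability proportional to $\prod_i\omega_i^{y_i}$. Its proof treats the
chance that agent $i$ is picked as proportional to $\chi_i$. When the other
volunteers have total weight $W$, that chance is $\chi_i/(\chi_i+W)$. For a
counterexample, take two agents who differ only in $\chi$, with thresholds $1$
and a single dollar between them. There is never more than one volunteer, so
each holds the dollar half of the time, whereas the formula predicts the ratio
$\chi_1:\chi_2$.

\section{Deviations in the Full Game}\label{sec:game}

Here we check that the decision problem correctly describes deviations in the
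$n$-player game, started from the steady state of $\vec k$.

\begin{proposition}\label{prop:game}
Let $0<m<\sum_tf_tk_t$. Consider one agent of type $t$ while all the others
follow $\vec k$. Write $k=k_t$, and evaluate the $g_i$ at $r=\lambda\omega_t$
and $\theta=\log(1/\delta_t)/\rho_t$.
\begin{enumerate}
\item[(a)] If $\gamma_t/\alpha_t\notin[g_k,g_{k+1}]$, then for large $n$ he
gains at least a positive constant by changing his threshold by one.
\item[(b)] If $\gamma_t/\alpha_t\in(g_k,g_{k+1})$, then no strategy, even one
that uses the whole history, gains more than $o(1)$. For large $n$, no strategy
that is a deterministic function of his own money gains anything.
\end{enumerate}
\end{proposition}

\begin{proof}
All estimates are uniform in the agent's strategy. Let $d(\tau)$ count only the
other agents in round $\tau$. They hold at most $mn$ dollars, so $B(d(\tau))$
stays bounded away from zero. Thus~\eqref{eq:round} still holds for them, and
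$\|J(d(\tau))\|=O(\|d(\tau)-d^*\|)$. It follows that
$e_\tau=\E\|d(\tau)-d^*\|^2$ satisfies $e_{\tau+1}\le(1+C/n)e_\tau+o(1/n)$. By
Theorem~\ref{thm:money}, $e_0\to0$. So $\max_{\tau\le Ln}e_\tau\to0$ for every
fixed $L$, and therefore $\frac1n\sum_\tau\zeta^\tau\,\E\|d(\tau)-d^*\|\to0$.

Let $X_\tau$ be the agent's money. Let $\sigma_\tau$ be the probability that he
is willing in round $\tau$, given the earlier rounds and given that he is able
to serve a requester who can pay. Given the earlier rounds, he pays with
probability $p_s\one_{X_\tau>0}$ and earns with probability $\sigma_\tau p_e$,
up to errors $O(\|d(\tau)-d^*\|/n)+o(1/n)$. Take $V$ and $D_j$ from the proof of
Lemma~\ref{lem:reply}, and note that
$|V|\le(p_s\gamma+p_e\alpha)/(1-\zeta)=O(1)$. Add
$\zeta V(X_{\tau+1})-V(X_\tau)$ to his utility in round $\tau$; after
discounting, the added terms telescope. By~\eqref{eq:value}, his expected
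payoff is
\[
\E V(X_0)+p_e\sum_{\tau\ge0}\zeta^\tau\,
\E\bigl[(\sigma_\tau-\one_{X_\tau<k})(D_{X_\tau+1}-\alpha)\bigr]+o(1).
\]
The sum vanishes if he uses threshold $k$. Each $D_j$ is continuous in
$(r,\theta)$, so it converges as $n\to\infty$, and the proof of
Lemma~\ref{lem:reply} gives the limiting signs used below. For each $j\le k$,
with probability bounded away from zero he starts with $j$ dollars and keeps
that amount for $n$ rounds. Recall also that $p_e$ has order $1/n$.

In case (a), either $k\ge1$ and $\lim D_k<\alpha$, or $\lim D_{k+1}>\alpha$.
Threshold $k-1$ or $k+1$, respectively, differs from threshold $k$ at just one
amount of money, and there the summand is positive. So it gains a positive
constant.

In case (b), $\lim D_j>\alpha$ for $j\le k$ and $\lim D_{k+1}<\alpha$, so for
large $n$ every summand is nonpositive. A deterministic function of his money
that differs from threshold $k$ at some $j\le k$ loses a positive constant. One
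that does not differ there produces the same play as threshold $k$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses the definition of equilibrium only in
the trivial case, to obtain~\eqref{eq:hyp}, and to conclude
from~\eqref{eq:goal}. Part~(a) gives~\eqref{eq:hyp} provided that
$\gamma/\alpha\ne1+\log(1/\delta)$, and part~(b) gives the conclusion. So,
apart from that one value, Theorem~\ref{thm:main} also holds in the full game
under either of two notions of equilibrium. One is exact Nash equilibrium among
deterministic strategies that depend on an agent's own money. The other is
$\epsilon_n$-Nash equilibrium among all strategies, with $\epsilon_n\to0$. We
make no claim about exact equilibrium against history-dependent strategies in
the full game. Under Definition~\ref{def:eq}, no value is excluded.

\end{document}
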